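# Sparsified SGD with Memory Attains the Cramér–Rao Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsified SGD with memory (Mem-SGD) transmits $k$ of the $d$ coordinates of each update and stores the rest. Its known guarantees, like those of later methods for biased compression, have a leading term of order at least $\sigma^2/(\mu T)$. The statistical difficulty of a given problem can be smaller than this by the condition number $\kappa$.

We analyze the unchanged update rule problem by problem. When the Hessian is Lipschitz near the optimum, we prove a finite-time bound whose leading term is the Cramér–Rao value $\operatorname{tr}(H^{-1}\Sigma)/(2T)$. For one worker, the memory term falls from $\kappa (d/k)^2G^2/(\mu T^2)$ to $(d/k)\,\sigma^2/(\mu T^2)$. A suitable step size schedule extends the linear speed up from $O(T)$ workers to almost $T^3$ workers. With no assumption on the Hessian and no bound on the gradients, we show that Mem-SGD stays within $O(1/T)$ of uncompressed SGD. This gives the optimal rate for its last iterate.

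**Keywords:** convex optimization, stochastic gradient descent, sparsification, error feedback, statistical efficiency.

## Contents

Introduction

1. Optimization and Statistical Efficiency
2. Motivation and related work
3. Efficiency of Sparsified SGD with Memory
4. Lower bounds

Conclusion · Appendix A: Useful facts · Bibliography

# Introduction

In distributed training, sending a gradient often costs more than computing it. Mem-SGD sends a fraction $\delta=k/d$ of each update and postpones the remainder. Cordonnier (2018, Theorem 2; see also Stich et al., 2018) analyzed it on $L$-smooth, $\mu$-strongly convex problems whose stochastic gradients have second moment at most $G^2$. With $\kappa=L/\mu$, a weighted average of the iterates satisfies

$$
\mathbb E f(\bar x_T)-f^\star=O\!\left(\frac{G^2}{\mu T}+\frac{\kappa G^2}{\mu\delta^2T^2}+\frac{G^2}{\mu\delta^3T^3}\right).
$$

Later work replaced $G^2$ by the variance $\sigma^2$ and shortened the transient phase. The conclusion remained that Mem-SGD matches the worst-case bound of SGD up to a constant. We strengthen it in three ways.

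- **The optimal leading term** (Theorem 1). If the Hessian is Lipschitz near the optimum, the leading term becomes $\operatorname{tr}(H^{-1}\Sigma)/(2T)$. Here $H$ and $\Sigma$ are the Hessian and the noise covariance at the optimum. The memory term for one worker becomes $\sigma^2/(\mu\delta T^2)$, with no factor $\kappa$. On least squares we obtain an $O(1/T)$ bound that does not involve $\mu$.
- **The same error as SGD on every problem** (Theorem 3). This needs no new assumption on the problem and holds for every contraction operator. It covers the last iterate, which Cordonnier (2018, Section 4.5) left open.
- **Many more workers** (Theorem 9). Existing bounds for parallel Mem-SGD contain a $T^{-2}$ term that does not decrease with the number of workers. Under the Hessian assumption we reduce it to $\tilde O(T^{-4})$, and on quadratics we remove it.

We do not accelerate the method. Our bounds start after about $\kappa/\delta$ iterations for convex losses, as do the best earlier bounds for Mem-SGD.

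Chapter 1 fixes the setting and Chapter 2 reviews earlier work. Chapter 3 states and proves the upper bounds. Chapter 4 shows which of their terms are necessary.

# Chapter 1. Optimization and Statistical Efficiency

## 1.1 Background

There are $W\ge1$ workers, and worker $w$ samples losses $f_i$ from a distribution $\mathcal D_w$. We minimize

$$
f=\frac1W\sum_{w=1}^W f^w,\qquad f^w=\mathbb E_{i\sim\mathcal D_w}f_i .
$$

Each $f^w$ is convex and $L$-smooth. The function $f$ is $\mu$-strongly convex, with minimizer $x^\star$ and minimum $f^\star$. In Cordonnier (2018), every $\mathcal D_w$ is uniform on the same finite family of $L$-smooth losses.

Uncompressed SGD with averaged iterates asymptotically has error $\operatorname{tr}(H^{-1}\Sigma)/(2WT)$ (Ruppert, 1988; Polyak and Juditsky, 1992). This is the benchmark we aim for.

## 1.2 Notations and definitions

The letters $C$ and $c$ denote positive absolute constants. We write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$ and

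$$
D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .
$$

The noise of worker $w$ is $\xi^w(x)=\nabla f_i(x)-\nabla f^w(x)$ with $i\sim\mathcal D_w$. It has mean zero.

**Definition 1 (noise of order $p$).** For $p\in\{2,4\}$, the noise has order $p$ if $\sigma^2:=\frac1W\sum_w\|\xi^w(x^\star)\|_p^2$ is finite and, for some $\ell\ge0$,

$$
\frac1W\sum_w\|\xi^w(x)-\xi^w(y)\|_p^2\le2\ell D_f(x,y)\qquad\text{for all }x,y. \tag{1.1}
$$

The same sample is used at $x$ and $y$.

Every finite family of $L$-smooth losses satisfies this for both values of $p$, with $\ell=4L^2/\mu$. If the losses are also convex and $p=2$, Fact 1 in Appendix A gives $\ell=L$.

**Definition 2 (regular optimum).** The optimum is $M$-regular if there is a symmetric matrix $H$ with $\mu I\preceq H\preceq LI$ such that

$$
|\nabla f(x)-H(x-x^\star)|\le M\,(f(x)-f^\star)\quad\text{for all }x,\qquad\text{where } |v|^2:=v^\top H^{-1}v. \tag{1.2}
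$$

Quadratics have $M=0$. If $\nabla^2f$ is Lipschitz near $x^\star$, then (1.2) holds with $H=\nabla^2f(x^\star)$ and a finite $M$. Indeed, the left side is $O(\|x-x^\star\|^2)$ near $x^\star$ and grows at most linearly far from it. Bounding the linearization error by the function gap follows Bach (2014).

For a regular optimum we set

$$
\Sigma=\frac1W\sum_w\mathbb E\,\xi^w(x^\star)\xi^w(x^\star)^\top,\qquad s_\star=\operatorname{tr}(H^{-1}\Sigma).
$$

We let $\chi$ be the smallest constant with $\frac1W\sum_w\mathbb E|\xi^w(x)-\xi^w(x^\star)|^2\le2\chi(f(x)-f^\star)$ for all $x$. Then $\chi\le\ell/\mu$. For $p=2$ we have $\sigma^2/L\le s_\star\le\sigma^2/\mu$, and both ends occur.

Finally, we define

$$
\zeta^2=\frac1W\sum_w\|\nabla f^w(x^\star)\|^2,\qquad
\nu^2=\frac{\sigma^2}{\delta}+\frac{\zeta^2}{\delta^2},\qquad
\Lambda=\frac L\delta+\ell,\qquad r_0=\|x_0-x^\star\|^2 .
$$

When the workers share their data, $\zeta=0$.

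## 1.3 Linear models

Regularized logistic regression on a finite data set satisfies both definitions.

For least squares, take features $\mathcal N(0,H)$, independent label noise of variance $\varsigma^2$, and $p=2$. Then $M=0$, $\chi=d+1$, and we may take $\ell=2\operatorname{tr}H$. Here $s_\star=\varsigma^2d$ for every $H$, whereas $\sigma^2/\mu=\varsigma^2\operatorname{tr}(H)/\mu$ can be arbitrarily large.

# Chapter 2. Motivation and related work

## 2.1 Worst-case rates for Mem-SGD

Stich and Karimireddy (2020) removed the bounded gradient assumption. For one worker they obtained the complexity $\tilde O\big(\sigma^2/(\mu\epsilon)+(\kappa/\delta)\log(1/\epsilon)\big)$.

With several workers and step size $\eta$, the known error level is $O(\eta\sigma^2/W+L\eta^2\nu^2)$ (Gorbunov et al., 2020; Stich, 2020; Beznosikov et al., 2023). Tuning $\eta$ gives

$$
\tilde O\!\left(\frac{\sigma^2}{\mu WT}+\frac{\kappa\nu^2}{\mu T^2}\right). \tag{2.1}
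$$

For exact gradients, Berg Thomsen et al. (2025, 2026) give tight Lyapunov analyses.

## 2.2 Other forms of error feedback

EF21 (Richtárik et al., 2021) and EControl (Gao et al., 2024) change the update to handle heterogeneous data. NEOLITHIC (Huang et al., 2022; He et al., 2023) combines repeated compression with acceleration. It needs $\tilde O\big(\sigma^2/(\mu W\epsilon)+(\sqrt\kappa/\delta)\log(1/\epsilon)\big)$ rounds, which is nearly optimal in the worst case for zero-respecting methods. The stochastic term in these guarantees is never smaller in order than $\sigma^2/(\mu WT)$.

## 2.3 Efficient stochastic approximation

Without compression, finite-time bounds with the efficient leading term are known. See Bach and Moulines (2011, 2013), Frostig et al. (2015), Li et al. (2022), and Jiang and Pananjady (2026). Unbiased compression without error feedback inflates the limiting covariance (Philippenko and Dieuleveut, 2024).

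The closest work on biased compression is the preprint arXiv:2612.43280. It derives limit laws for a decayed memory, where the center of the limit moves and the covariance does not. We therefore claim no priority for the form of the limiting covariance. Our contribution is the finite-time bounds, for general contraction operators.

## 2.4 Averaging the memory: a naïve approach

One could insert the usual Euclidean estimates for Mem-SGD into the argument of Polyak and Juditsky. This reproduces the memory term $\kappa\nu^2/(\mu T^2)$ of (2.1). For one worker, that term can exceed $s_\star/T$ until $T\approx\kappa^2/\delta$.

We use two observations instead. The memory reaches the averaged iterate through a linear filter whose gain does not depend on $L$ (Lemma 8). Moreover, this filter only sees the memory near the two ends of the averaging window (Section 3.5).

# Chapter 3. Efficiency of Sparsified SGD with Memory

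## 3.1 Sparsification operators and properties

**Definition 3.** Let $0<k\le d$ and $\delta=k/d$. A possibly random operator is a $k$-contraction of order $p$ if

$$
\mathbb E\|v-\operatorname{sparse}_k(v)\|^p\le(1-\delta)\|v\|^p\qquad\text{for all }v.
$$

Order 2 is the definition used by Cordonnier (2018). It implies order 4 whenever $\|v-\operatorname{sparse}_k(v)\|\le\|v\|$ almost surely. This covers top-$k$, rand-$k$ and every deterministic contraction. It also covers the *erasure operator*, which returns $v$ with probability $\delta$ and $0$ otherwise.

For both values of $p$,

$$
\|v-\operatorname{sparse}_k(v)\|_p^2\le(1-\delta/2)\|v\|^2. \tag{3.1}
$$

## 3.2 Algorithm

We study the original update, started from $m_0^w=0$:

$$
\begin{aligned}
g_t^w&=\operatorname{sparse}_k\big(m_t^w+\eta_t\nabla f_{i_t^w}(x_t)\big),\\
m_{t+1}^w&=m_t^w+\eta_t\nabla f_{i_t^w}(x_t)-g_t^w,\\
x_{t+1}&=x_t-\frac1W\sum_w g_t^w .
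\end{aligned}\tag{3.2}
$$

The samples $i_t^w\sim\mathcal D_w$ are independent. The randomness of the operators is independent of the samples and of the past. Uncompressed SGD on the same samples is

$$
y_0=x_0,\qquad y_{t+1}=y_t-\frac{\eta_t}W\sum_w\nabla f_{i_t^w}(y_t).
$$

## 3.3 Main contribution

**Theorem 1.** Let the optimum be $M$-regular. Let the noise and the operator have order $p=4$; order $p=2$ suffices if $M=0$. Run (3.2) with a constant step size $\eta\le1/(40\Lambda)$ for $T=2B+N$ iterations, where $B\ge0$ and $N\ge\max\{B,1/\delta\}$. Let $\bar x=\frac1N\sum_{t=2B}^{2B+N-1}x_t$. Then

$$
\sqrt{2\,(\mathbb Ef(\bar x)-f^\star)}\le\sqrt{\frac{s_\star}{WN}}
+C\left(\sqrt{\mathcal E}+\sqrt{\frac{\chi\psi}{WN}}+M\psi+\sqrt\iota\right), \tag{3.3}
$$

where, with $\rho=1-\eta\mu/2$,

$$
\mathcal E=\frac{\nu^2}N\min\Big\{\eta,\frac1{\mu N}\Big\},\qquad
\phi=\frac{\eta\sigma^2}W+L\eta^2\nu^2,\qquad
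\iota=\rho^B\,\frac{r_0+\eta B\phi}{\eta N},\qquad \psi=\phi+\iota .
$$

Here $\mathcal E$ is the memory term and $\iota$ is the initial error. The quantity $\phi$ is the entire error level of the earlier analyses. Apart from the decaying term $\iota$, it now enters the error only after being divided by $WN$ or squared.

**Corollary 2.** In Theorem 1 let $W=1$.

(a) Let $0<\varepsilon\le1/4$ and $\lambda\ge1$. Suppose $B:=\lfloor\varepsilon T\rfloor\ge80\lambda\Lambda/\mu$, and take $\eta=2\lambda/(\mu B)$. Then $\iota\le e^{-\lambda}(\mu r_0+2\eta\sigma^2)$ and

$$
\mathbb Ef(\bar x)-f^\star\le(1+6\varepsilon)\frac{s_\star}{2T}
+\frac C\varepsilon\left(\frac{\sigma^2}{\mu\delta T^2}+\frac{\lambda\chi\sigma^2}{\varepsilon\mu T^2}+\frac{\lambda^2M^2\sigma^4}{\varepsilon^2\mu^2T^2}+\iota+M^2\iota^2\right). \tag{3.4}
$$

(b) If $f$ is quadratic, $p=2$, $B=0$ and $T\ge\max\{\chi,1/\delta\}$, then

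$$
\mathbb Ef(\bar x)-f^\star\le \frac CT\Big(s_\star+\chi\eta\sigma^2+\frac{r_0}\eta\Big).
$$

Only one term of (3.4) involves the sparsity $\delta$. For the least squares model of Section 1.3, part (b) with $\eta=1/(40\Lambda)$ gives $C(\varsigma^2d+\Lambda r_0)/T$, however small $\mu$ is.

The second theorem does not use Definition 2. Set

$$
P_{s,t}=\prod_{j=s}^{t-1}\Big(1-\frac{\eta_j\mu}4\Big),\qquad \hat\eta_t^2=\max_{s\le t}\eta_s^2P_{s,t}.
$$

**Theorem 3.** Let the noise and the operator have order 2. For any nonincreasing step sizes with $\eta_0\le1/(40\Lambda)$, and all $t$,

$$
\mathbb E\|x_t-y_t\|^2\le C\big(\kappa\nu^2\hat\eta_t^2+P_{0,t}^2r_0\big).
$$

**Corollary 4.** Let the noise and the operator have order 2, and let $a=320\Lambda/\mu$. Below, $O(\cdot)$ hides constants that depend on the problem and on $\delta$.

(a) Take $\eta_t=8/(\mu(a+t))$. Let $(\hat x,\hat y)$ be either the last iterates $(x_T,y_T)$ or the averages over $t<T$ with weights $(a+t)^2$. Then

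$$
\left|\sqrt{\mathbb Ef(\hat x)-f^\star}-\sqrt{\mathbb Ef(\hat y)-f^\star}\right|
\le C\left(\frac{\kappa\nu}{\sqrt\mu\,T}+\frac{a^2\sqrt{Lr_0}}{T^2}\right).
$$

In particular, the errors of Mem-SGD and SGD differ by $O(T^{-3/2})$.

(b) Let $T=2n\ge2a$. Use these step sizes for $t\le n$, and $\eta_t=\eta_n(T+1-t)/(n+1)$ afterwards. Then

$$
\mathbb Ef(x_T)-f^\star\le\frac{C\sigma^2}{\mu WT}+O(T^{-2}).
$$

(c) Suppose also that the optimum is regular and the noise has order 4. With $\eta=T^{-2/3}$ and $B=\lceil T^{3/4}\rceil$, the average of Theorem 1 satisfies

$$
\limsup_{T\to\infty}\,2WT\,(\mathbb Ef(\bar x)-f^\star)\le s_\star .
$$

Part (a) concerns the estimator of Cordonnier (2018), with a larger shift $a$ replacing the bound on the gradients. Part (c) shows that the optimal leading term holds for every contraction operator.

## 3.4 Analysis

### 3.4.1 Perturbed iterate analysis

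Following Mania et al. (2017) and Cordonnier (2018), define

$$
\bar m_t=\frac1W\sum_wm_t^w,\qquad \tilde x_t=x_t-\bar m_t .
$$

Let $\bar\xi_t(x)$ be the average of the $W$ noises of iteration $t$, evaluated at $x$. Then

$$
\tilde x_{t+1}=\tilde x_t-\eta_t\big(\nabla f(x_t)+\bar\xi_t(x_t)\big). \tag{3.5}
$$

We track the quantities

$$
r_t=\|\tilde x_t-x^\star\|^2,\qquad b_t=\frac1W\sum_w\|m_t^w\|^2\ge\|\bar m_t\|^2,\qquad F_t=f(x_t)-f^\star .
$$

For $Y\ge0$ write $[Y]=(\mathbb EY^{p/2})^{2/p}$. Let $[Y]_t$ and $\mathbb E_t$ be conditional on the history before iteration $t$. Since $p/2\ge1$, these brackets satisfy the triangle inequality. Moreover $[[Y]_t]=[Y]$ and $\mathbb EY\le[Y]$.

### 3.4.2 Bounding the error

The next two lemmas adapt the estimates of Stich and Karimireddy (2020) to fourth moments and to a moving comparison point. Comparing two runs on the same samples is familiar from stability analysis (Hardt et al., 2016).

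**Lemma 5.** If $\eta=\eta_t\le1/(40\Lambda)$, then

$$
[r_{t+1}]_t\le\Big(1-\frac{\eta\mu}2\Big)r_t-\frac\eta2F_t+3L\eta b_t+\frac{8\eta^2\sigma^2}W, \tag{3.6}
$$

$$
\mathbb E_t\|\tilde x_{t+1}-y_{t+1}\|^2\le\Big(1-\frac{\eta\mu}2\Big)\|\tilde x_t-y_t\|^2+3L\eta b_t, \tag{3.7}
$$

$$
[b_{t+1}]_t\le\Big(1-\frac\delta4\Big)b_t+8\delta\eta^2\nu^2+16\eta^2\Lambda F_t. \tag{3.8}
$$

*Proof.* For a point $y$, put $D=D_f(x_t,y)$ and $v=\nabla f(x_t)-\nabla f(y)$. Strong convexity, Fact 1 and Young's inequality give

$$
\langle v,x_t-y\rangle\ge D+\tfrac\mu2\|x_t-y\|^2,\qquad \|v\|^2\le2LD,\qquad 2\langle v,\bar m_t\rangle\le D+2Lb_t .
$$

Also $\|x_t-y\|^2\ge\frac12\|\tilde x_t-y\|^2-b_t$. Expanding the square therefore yields

$$
\|\tilde x_t-y-\eta v\|^2\le\Big(1-\frac{\eta\mu}2\Big)\|\tilde x_t-y\|^2-\eta(1-2L\eta)D+3L\eta b_t. \tag{3.9}
$$

Take $y=x^\star$. By (1.1), conditionally on the past,

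$$
\frac1W\sum_w\|\xi^w(x_t)\|_p^2\le2\sigma^2+4\ell F_t .
$$

Apply Fact 2 once for each worker. The noise adds at most $4\eta^2(2\sigma^2+4\ell F_t)/W$ to (3.9). Since $\eta(2L+16\ell)\le1/2$, we get (3.6).

Take $y=y_t$. By (1.1), the difference of the two noises adds at most $2\eta^2\ell D/W$ in expectation. The negative term absorbs it, which proves (3.7).

For the memory, (3.1) and Fact 2 give

$$
[b_{t+1}]_t\le\Big(1-\frac\delta2\Big)\frac1W\sum_w\|m_t^w+\eta\nabla f^w(x_t)\|^2+4\eta^2(2\sigma^2+4\ell F_t).
$$

Fact 1 gives $\frac1W\sum_w\|\nabla f^w(x_t)\|^2\le2\zeta^2+4LF_t$. By Young's inequality with parameter $\delta/4$, the first term above is at most $(1-\delta/4)b_t+(4\eta^2/\delta)(2\zeta^2+4LF_t)$. This proves (3.8). ∎

Define

$$
\tilde b_t=\frac{24L\eta_t}\delta b_t,\qquad V_t=r_t+\tilde b_t,\qquad \beta_t=\frac{1536L\Lambda\eta_t^2}\delta,\qquad \phi_t=\frac{\eta_t\sigma^2}W+L\eta_t^2\nu^2 .
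$$

**Lemma 6.** For nonincreasing step sizes with $\eta_0\le1/(40\Lambda)$, we have $\beta_t\le1$ and

$$
3L\eta_tb_t+[\tilde b_{t+1}]_t\le\Big(1-\frac{\eta_t\mu}2\Big)\tilde b_t+192L\eta_t^3\nu^2+\frac{\beta_t\eta_t}4F_t, \tag{3.10}
$$

$$
[V_{t+1}]_t\le\Big(1-\frac{\eta_t\mu}2\Big)V_t-\frac{\eta_t}4F_t+192\eta_t\phi_t. \tag{3.11}
$$

*Proof.* We have $\beta_t\le1536(\eta_t\Lambda)^2\le1$ and $\eta_t\mu\le\delta/40$. Multiply (3.8) by $24L\eta_t/\delta$ and add $3L\eta_tb_t$. The terms in $b_t$ sum to $(1-\delta/8)\tilde b_t$, which gives (3.10). Adding (3.6) gives (3.11). ∎

### 3.4.3 Bounding the memory

**Lemma 7.** In the setting of Theorem 1,

$$
[V_B]\le\rho^Br_0+192\eta B\phi,\qquad \Big[\sum_{t=B}^{2B+N-1}F_t\Big]\le CN\psi. \tag{3.12}
$$

Moreover, for $u\le2B+N$ and $\Gamma=\min\{3N,2/(\eta\mu)\}$,

$$
\sum_{t<u}\rho^{u-1-t}\,\mathbb Eb_t\le C\Big(\eta^2\nu^2\Gamma+\frac{\rho^ur_0}\delta\Big). \tag{3.13}
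$$

*Proof.* Unrolling (3.11) from $V_0=r_0$ gives the bound on $[V_B]$. For $t\ge B$, let $Y_t=V_t+\frac\eta4\sum_{s=B}^{t-1}F_s$. Then (3.11) gives $[Y_{t+1}]_t\le Y_t+192\eta\phi$, so $[Y_{t+1}]\le[Y_t]+192\eta\phi$. Summing and using $B\le N$ proves (3.12).

Next take expectations in (3.11), multiply by $\rho^{u-1-t}$ and sum. Since $\sum_{j<u}\rho^j\le\Gamma$,

$$
\sum_{t<u}\rho^{u-1-t}\,\mathbb EF_t\le\frac{4\rho^ur_0}\eta+768\phi\Gamma .
$$

Treat (3.8) in the same way, using $1-\delta/4\le\rho-\delta/8$ and $b_0=0$:

$$
\frac\delta8\sum_{t<u}\rho^{u-1-t}\,\mathbb Eb_t\le8\delta\eta^2\nu^2\Gamma+16\eta^2\Lambda\Big(\frac{4\rho^ur_0}\eta+768\phi\Gamma\Big).
$$

Now $\eta\Lambda\le1$ and $\Lambda\phi\le(\sigma^2+L\eta\nu^2)/40\le\delta\nu^2$. This proves (3.13). ∎

The following inequality is what removes the condition number. Its left side uses the norm of (1.2). Its right side uses the Euclidean norm, in which the operator contracts.

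**Lemma 8.** Let $A=I-\eta H$ with $\eta\le1/L$. For any finite sequence of vectors $v_j$,

$$
\Big|\sum_{j\ge0}\eta HA^jv_j\Big|^2\le\eta\sum_{j\ge0}(1-\eta\mu)^j\|v_j\|^2 .
$$

*Proof.* Work in an orthonormal eigenbasis of $H$. Consider an eigenvalue $h\ge\mu$, and let $\alpha_j$ be the corresponding coordinate of $v_j$. The weights $\eta h(1-\eta h)^j$ are nonnegative and sum to at most 1. By Cauchy–Schwarz,

$$
\frac1h\Big(\sum_j\eta h(1-\eta h)^j\alpha_j\Big)^2\le\eta\sum_j(1-\eta h)^j\alpha_j^2 .
$$

Sum over the coordinates. ∎

### 3.4.4 Optimal estimate averaging

*Proof of Theorem 1.* We linearize as in Polyak and Juditsky (1992). Put

$$
e_t=\tilde x_t-x^\star,\qquad q_t=\nabla f(x_t)-H(x_t-x^\star),\qquad z_t=q_t+\bar\xi_t(x_t).
$$

Equation (3.5) can be written in two ways:

$$
\eta H(x_t-x^\star)=e_t-e_{t+1}-\eta z_t,\qquad e_{t+1}=Ae_t-\eta H\bar m_t-\eta z_t .
$$

Let $t_0=B$, $t_1=2B$ and $t_2=2B+N$. Sum the first identity over $t_1\le t<t_2$. Then use the second to express $e_{t_1}$ and $e_{t_2}$ through $e_B$. The result is

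$$
\eta NH(\bar x-x^\star)=(I-A^N)A^Be_B-\eta\sum_{t=B}^{t_2-1}Q_tz_t+h_2-(I-A^N)h_1, \tag{3.14}
$$

where

$$
h_i=\sum_{t=t_{i-1}}^{t_i-1}\eta HA^{t_i-1-t}\bar m_t,\qquad
Q_t=\begin{cases}(I-A^N)A^{t_1-1-t},&t<t_1,\\ I-A^{t_2-1-t},&t\ge t_1.\end{cases}
$$

The matrices $Q_t$ are deterministic, commute with $H$, and satisfy $0\preceq Q_t\preceq I$. For an eigenvalue $\alpha\in[0,1)$ of $A$,

$$
\sum_{j<N}(1-\alpha^j)^2+\frac{(1-\alpha^N)^2}{1-\alpha^2}
=N-\frac{2(1-\alpha^N)}{1-\alpha}+\frac{2(1-\alpha^N)}{1-\alpha^2}\le N .
$$

Hence $\sum_tQ_t^2\preceq NI$.

Divide (3.14) by $\eta N$. We bound each part in the norm $(\mathbb E|\cdot|^2)^{1/2}$.

*Noise at the optimum.* The vectors $\bar\xi_t(x^\star)$ are independent and centered, with covariance $\Sigma/W$. Thus

$$
\mathbb E\Big|\sum_tQ_t\bar\xi_t(x^\star)\Big|^2=\frac1W\operatorname{tr}\Big(H^{-1}\sum_tQ_t^2\,\Sigma\Big)\le\frac{Ns_\star}W .
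$$

This part contributes at most $\sqrt{s_\star/(WN)}$.

*Remaining noise.* The vectors $\bar\xi_t(x_t)-\bar\xi_t(x^\star)$ are martingale differences, with $\mathbb E|\cdot|^2\le2\chi\,\mathbb EF_t/W$. By (3.12), they contribute at most $C\sqrt{\chi\psi/(WN)}$.

*Nonlinearity.* By (1.2), $|\sum_tQ_tq_t|\le M\sum_tF_t$. This vanishes if $M=0$. Otherwise $p=4$, so $[\cdot]$ is the $L^2$ norm, and (3.12) bounds the contribution by $CM\psi$.

*Initial error.* For each eigenvalue $h$ of $H$ we have $(1-(1-\eta h)^N)^2/h\le\eta N$. Hence $|(I-A^N)A^Be_B|^2\le\eta N\rho^Br_B$. By (3.12), the contribution is at most $C\sqrt\iota$.

*Memory.* Lemma 8 and (3.13) give, for $i=1,2$,

$$
\frac{\mathbb E|h_i|^2}{\eta^2N^2}
\le\frac1{\eta N^2}\sum_{t=t_{i-1}}^{t_i-1}(1-\eta\mu)^{t_i-1-t}\,\mathbb Eb_t
\le C\Big(\frac{\eta\nu^2\Gamma}{N^2}+\frac{\rho^Br_0}{\delta\eta N^2}\Big)
\le C(\mathcal E+\iota). \tag{3.15}
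$$

The last step uses $N\ge1/\delta$.

Thus $(\mathbb E|H(\bar x-x^\star)|^2)^{1/2}$ is at most the right side of (3.3).

It remains to pass to function values. Let $u=\bar x-x^\star$ and $\Delta=f(\bar x)-f^\star$. Convexity gives $f(x^\star+su)-f^\star\le s\Delta$ for $s\in[0,1]$. By (1.2),

$$
\Delta=\int_0^1\langle\nabla f(x^\star+su),u\rangle\,ds\le\tfrac12|Hu|^2+\tfrac M2|Hu|\,\Delta .
$$

Therefore $\sqrt{2\Delta}\le|Hu|+M\Delta/2$. Finally $\Delta\le\frac1N\sum_{t=t_1}^{t_2-1}F_t$, so (3.12) bounds the $L^2$ norm of $M\Delta$ by $CM\psi$. ∎

*Proof of Corollary 2.* For $W=1$ we have $\nu^2=\sigma^2/\delta$ and $\phi\le2\eta\sigma^2$.

In (a), the hypothesis on $B$ gives $\eta\le1/(40\Lambda)$. Also $N\ge(1-2\varepsilon)T\ge B\ge\max\{\chi,1/\delta\}$ and $\rho^B\le e^{-\lambda}$. Square (3.3) using $(u+v)^2\le(1+\varepsilon)u^2+(1+1/\varepsilon)v^2$, and note that $(1+\varepsilon)/(1-2\varepsilon)\le1+6\varepsilon$.

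In (b), we have $\iota=r_0/(\eta T)$ and $\chi\iota/T\le\iota$. Moreover $\mathcal E\le\eta\sigma^2/(\delta T)\le\sigma^2/(LT)\le s_\star/T$. ∎

### 3.4.5 Following uncompressed SGD

*Proof of Theorem 3.* Let

$$
U_t=\mathbb E\big(\|\tilde x_t-y_t\|^2+\tilde b_t+\beta_tV_t\big),\qquad K_t=\kappa\nu^2\hat\eta_t^2+P_{0,t}^2r_0 .
$$

Add (3.7), (3.10) and $\beta_t$ times (3.11). The terms in $F_t$ cancel. Furthermore $\beta_{t+1}\le\beta_t$ and

$$
\beta_t\eta_t\phi_t\le1536(\eta_t\Lambda)L\eta_t^3\sigma^2/\delta+L\eta_t^3\nu^2\le40L\eta_t^3\nu^2 .
$$

Hence $U_{t+1}\le(1-\eta_t\mu/4)^2U_t+CL\nu^2\eta_t^3$, with $U_0\le r_0$. For $s<t$ we have $\eta_s^2P_{s+1,t}\le2\hat\eta_t^2$. By telescoping, $\sum_{s<t}\eta_sP_{s+1,t}\le4/\mu$. Unrolling the recursion therefore gives $U_t\le CK_t$.

We still need to bound the memory at time $t$. Insert $F_t\le L(r_t+b_t)$ into (3.8). Since $16\e_t^2\Lambda L=\delta\beta_t/96$, we obtain

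$$
\mathbb Eb_{t+1}\le\Big(1-\frac\delta8\Big)\mathbb Eb_t+8\delta\eta_t^2\nu^2+\delta U_t\le\Big(1-\frac\delta8\Big)\mathbb Eb_t+C_1\delta K_t
$$

for an absolute constant $C_1$. Also $K_{t+1}\ge(1-\eta_t\mu/4)^2K_t\ge(1-\delta/16)K_t$. Induction gives $\mathbb Eb_t\le16C_1K_t$. We conclude with $\mathbb E\|x_t-y_t\|^2\le2U_t+2\mathbb Eb_t$. ∎

*Proof of Corollary 4.* (a) The inequality $1-2/s\le s^2/(s+1)^2$ gives $P_{s,t}\le(a+s)^2/(a+t)^2$. Hence $\hat\eta_t=\eta_t$, and Theorem 3 reads

$$
\|x_t-y_t\|_2\le C\Big(\frac{\sqrt\kappa\,\nu}{\mu(a+t)}+\frac{a^2\sqrt{r_0}}{(a+t)^2}\Big).
$$

For the averages, use Minkowski's inequality together with

$$
\frac{\sum_{t<T}(a+t)}{\sum_{t<T}(a+t)^2}\le\frac2T,\qquad \sum_{t<T}(a+t)^2\ge\frac{T^3}3 .
$$

In both cases Fact 3 gives the stated inequality.

SGD is Mem-SGD with the identity operator, so (3.6) applies to it with $b_t=0$. By induction,

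$$
\mathbb E\|y_t-x^\star\|^2\le\frac{C\sigma^2}{\mu^2W(a+t)}+\frac{a^4r_0}{(a+t)^4}. \tag{3.16}
$$

The error of SGD is thus $O(1/T)$, and the last claim of (a) follows.

(b) Here $\hat\eta_T\le\eta_n$ and $P_{0,T}\le P_{0,n}$, so $\mathbb E\|x_T-y_T\|^2=O(T^{-2})$. By Fact 3 it suffices to treat $y_T$. For completeness we give the known argument, which combines the suffix averages of Shamir and Zhang (2013) with linear decay (Zamani and Glineur, 2023; Defazio et al., 2023).

By (3.16) and (3.6), $\mathbb E\|y_t-x^\star\|^2\le C\sigma^2/(\mu^2WT)+O(T^{-4})$ for $n\le t\le T$. At these iterates, the averaged stochastic gradient therefore has second moment at most $G_1^2=2\sigma^2/W+O(1/T)$. Put

$$
\Delta_t=\mathbb Ef(y_t)-f^\star,\qquad S_u=\sum_{t=u}^T\eta_t,\qquad \bar\Delta_u=\frac1{S_u}\sum_{t=u}^T\eta_t\Delta_t .
$$

Telescope $\|y_t-z\|^2$ and use convexity, first with $z=x^\star$ and then with $z=y_u$. This gives

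$$
\bar\Delta_n\le\frac{\mathbb E\|y_n-x^\star\|^2}{2S_n}+\frac{\eta_nG_1^2}2,\qquad \bar\Delta_u-\Delta_u\le\frac{\eta_uG_1^2}2 .
$$

Consequently, for $n\le u<T$,

$$
\bar\Delta_{u+1}-\bar\Delta_u=\frac{\eta_u}{S_{u+1}}(\bar\Delta_u-\Delta_u)\le\frac{\eta_u^2G_1^2}{2S_{u+1}}\le\frac{2\eta_nG_1^2}{n+1}.
$$

So $\Delta_T=\bar\Delta_T\le\bar\Delta_n+2\eta_nG_1^2$. Since $S_n\ge n\eta_n/2\ge2/\mu$, the claim follows.

(c) For large $T$, Theorem 1 applies to SGD with the identity operator. It bounds the error of the average $\bar y$ by $(1+o(1))s_\star/(2WT)+o(1/T)$. Theorem 3 gives $\mathbb E\|\bar x-\bar y\|^2=O(T^{-4/3})$. Apply Fact 3. ∎

## 3.5 Extension to many workers

The memory term $\mathcal E$ does not decrease with $W$, so it eventually limits the linear speed up. However, (3.14) shows that it comes from two short stretches of the run. We can empty the memory there using the step sizes alone.

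Call a round *idle* if its step size is $0$, and *active* if its step size is $\eta$. An idle round compresses the memory once more, as in the repeated compression of Huang et al. (2022).

Number the active rounds $t=0,\dots,2B+N-1$. Insert $R$ idle rounds before each active round in the set

$$
\mathcal I=[B,2B)\cup[B+N,2B+N).
$$

Let $x_t$ and $m_t^w$ denote the state at the start of active round $t$, and define $\bar x$ as before. The run takes $T=N+2B(R+1)$ rounds.

**Theorem 9.** Under the other hypotheses of Theorem 1, this schedule satisfies (3.3) with $\mathcal E$ replaced by

$$
\big((1-\delta/2)^R+\rho^B\big)\,\mathcal E .
$$

*Proof.* Let $\theta=(1-\delta/2)^R$. Idle rounds leave $\tilde x$ unchanged. By (3.1), each one multiplies $[b]$ by at most $1-\delta/2$, also conditionally. Thus Lemmas 5–7 and identity (3.14) remain valid along the active rounds. Only (3.15) has to be refined.

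Let $b_t^-$ be the value of $b$ just after active round $t-1$, with $b_0^-=0$. Then $\mathbb Eb_t\le\theta\,\mathbb Eb_t^-$ for $t\in\mathcal I$, and $b_t=b_t^-$ otherwise. Hence (3.8) holds in expectation for the sequence $b_t^-$, and so does (3.13).

Every index in $h_1$ belongs to $\mathcal I$. An index $t\notin\mathcal I$ in $h_2$ has $j=t_2-1-t\ge B$, and then $(1-\eta\mu)^j\le\rho^{2j}\le\rho^B\rho^j$. Lemma 8 therefore gives

$$
\mathbb E|h_i|^2\le\eta\,(\theta+\rho^B)\sum_{t<t_i}\rho^{t_i-1-t}\,\mathbb Eb_t^- .
$$

Conclude as in (3.15). ∎

**Corollary 10.** Fix $0<\varepsilon\le1/4$ and set

$$
\lambda=4\ln(WT),\qquad R=\lceil2\lambda/\delta\rceil,\qquad B=\Big\lfloor\frac{\varepsilon T}{R+1}\Big\rfloor,\qquad \eta=\frac{2\lambda}{\mu B}.
$$

If $T\ge2$ and $T\ge C\lambda^2\Lambda/(\varepsilon\mu\delta)$, then

$$
\mathbb Ef(\bar x)-f^\star\le(1+6\varepsilon)\frac{s_\star}{2WT}+\tilde O\!\left(\frac1{W^2T^2}+\frac1{WT^3}+\frac{M^2}{T^4}\right).
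$$

The notation $\tilde O$ hides powers of $\lambda$ and constants depending on $\varepsilon,\delta,L,\mu,\ell,\sigma,\zeta,M,r_0$.

*Proof.* The condition on $T$ gives $\eta\le1/(40\Lambda)$ and $N\ge(1-2\varepsilon)T\ge\max\{B,1/\delta\}$. Both $\theta$ and $\rho^B$ are at most $(WT)^{-4}$. Also $\eta\le C\lambda^2/(\varepsilon\mu\delta T)$, so $\phi=\tilde O(1/(WT)+1/T^2)$. Square the bound of Theorem 9 as in Corollary 2. ∎

For fixed parameters with $s_\star>0$, the first term dominates whenever $W\le T^{3-\alpha}$ for some $\alpha>0$. On quadratics it dominates whenever $\ln W=o(\sqrt T)$. In comparison, (2.1) and Theorem 9 of Cordonnier (2018) guarantee a linear speed up only for $W=O(T)$.

## 3.6 Discussion

For one worker and $p=2$, we have $\mathcal E\le(s_\star/N)\cdot\kappa/(\delta N)$. The memory term therefore falls below the optimal term at the time scale $\kappa/\delta$ that Stich and Karimireddy (2020) need for their worst-case bound. If the optimum is not regular, (3.12) and Jensen's inequality still give $\mathbb Ef(\bar x)-f^\star\le C\psi$, which recovers (2.1).

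The results have the following limits.

- The terms in $\chi$ and $M$ in (3.4) can be large on ill-conditioned problems. They are also present when $\delta=1$.
- Theorems 1 and 9 use the horizon $T$ for tuning, and the idle rounds lengthen the transient phase by a factor $\tilde O(1/\delta)$.
- NEOLITHIC has a shorter transient phase and also tolerates large $W$. Our improvement over its guarantee is the leading term $s_\star/2$ in place of a multiple of $\sigma^2/\mu$.

# Chapter 4. Lower bounds

This chapter uses the erasure operator, drawn independently for each worker and round.

## 4.1 The leading term and the memory term

**Proposition 11.** Fix $H,\Sigma\succ0$. Let $f_i(x)=\frac12x^\top Hx-\langle z_i,x\rangle$, where $z_i\sim\mathcal N(\vartheta,\Sigma)$. Consider any algorithm in which each worker draws one sample and sends one compressed vector per round. Suppose its output $\hat x$ depends on the samples only through these messages. Then

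$$
\sup_\vartheta\,\big(\mathbb Ef(\hat x)-f^\star\big)\ge\frac{s_\star}{2W(T-T_0)},\qquad T_0=\sum_{j=1}^T(1-\delta)^j .
$$

*Proof.* We use the classical Gaussian Bayes argument. Here $f(x)-f^\star=\frac12|Hx-\vartheta|^2$. Condition on the erasures. Samples drawn after a worker's last successful transmission cannot affect $\hat x$. The number $n$ of remaining samples has expectation $W(T-T_0)$.

Under the prior $\mathcal N(0,\Sigma/\alpha)$, the posterior covariance given those samples is $\Sigma/(n+\alpha)$. The Bayes risk is therefore at least $\mathbb E\,s_\star/(2(n+\alpha))$. Apply Jensen's inequality and let $\alpha\to0$. ∎

So the leading term of Theorem 1 is optimal for every pair $(H,\Sigma)$, including its constant. For $W=1$, $H=\mu I$, $p=2$ and $T\ge1/\delta$, the lower bound is at least

$$
\frac{s_\star}{2T}+\frac{(1-\delta)\sigma^2}{4\mu\delta T^2}.
$$

A cost of the order of $\mathcal E$ is therefore unavoidable. This does not determine the exact second-order risk, because squaring (3.3) also produces cross terms.

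## 4.2 The role of the Hessian

The next proposition shows that Theorem 3 is tight, and that the old error level $L\eta^2\nu^2$ is real without Definition 2. It also shows that the term $M\phi$ has the right order in $\eta\nu$. Glasgow et al. (2022) found a similar dependence on third-order smoothness for local SGD.

**Proposition 12.** Take $W=2$, exact gradients, $\delta\le1/2$, and $f^{1},f^2=f\pm\zeta x^{(1)}$, where $x^{(j)}$ denotes coordinate $j$. Start at $x_0=x^\star=0$ with a constant step size $\eta\le c\delta/L$. Let $\bar x_N=\frac1N\sum_{t<N}x_t$.

(a) For every $\kappa\ge3$ there is an $f$ on $\mathbb R^2$ with

$$
\liminf_N\mathbb E\|\bar x_N\|^2\ge c\kappa\eta^2\nu^2,\qquad \liminf_N\,(\mathbb Ef(\bar x_N)-f^\star)\ge cL\eta^2\nu^2 .
$$

(b) If $\eta\nu\le1$, there is an $M$-regular $f$ on $\mathbb R$ with $\kappa=3$ and $\liminf_N(\mathbb Ef(\bar x_N)-f^\star)\ge cM^2\phi^2$.

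*Proof.* We first establish two facts for any admissible $f$. Here $\nu=\zeta/\delta$ and $r_0=0$. By (3.11), $\mathbb E\|\tilde x_t\|^2$ is bounded and $\frac1N\sum_{t<N}\mathbb EF_t\le768L\eta^2\nu^2$. With (3.5) and Fact 1, this gives

$$
\frac1N\sum_{t<N}\mathbb E\nabla f(x_t)\to0,\qquad \frac1N\sum_{t<N}\mathbb E\|\nabla f(x_t)\|\le g:=40L\eta\nu. \tag{4.1}
$$

Let $\tau_t^w$ count the consecutive erasures of worker $w$ just before round $t$. Then

$$
x_t^{(1)}=\tilde x_t^{(1)}+\frac{\eta\zeta}2(\tau_t^1-\tau_t^2)+\omega_t,\qquad
\mathbb E|\omega_t|\le\eta\sum_{s<t}(1-\delta)^{t-s}\,\mathbb E\|\nabla f(x_s)\| .
$$

In this proof $|\cdot|$ is the ordinary absolute value. The bound holds because $\nabla f(x_s)$ remains in a memory until time $t$ with probability $(1-\delta)^{t-s}$, independently of $x_s$.

Let $J=\lceil1/\delta\rceil$ and consider the $2J$ rounds starting at $t$. With probability at least $4^{-4}(1-e^{-1})$, worker 1 is erased in all of them and worker 2 succeeds in one of the last $J$. In that event $\tau^1-\tau^2$ increases by at least $J$.

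In the long-run average, $\mathbb E\|\tilde x_{t+2J}-\tilde x_t\|$ is at most $2J\eta g$ and $\mathbb E|\omega_t|$ is at most $\eta g/\delta$. Averaging the inequality $|x_{t+2J}^{(1)}|+|x_t^{(1)}|\ge|x_{t+2J}^{(1)}-x_t^{(1)}|$ gives

$$
\liminf_N\frac1N\sum_{t<N}\mathbb E|x_t^{(1)}|\ge c_0\eta\nu-\frac{3\eta g}\delta\ge\frac{c_0}2\eta\nu \tag{4.2}
$$

for an absolute $c_0>0$, once $\eta L/\delta$ is small enough.

(a) Put $\gamma=\sqrt{(\kappa-1)/2}\ge1$ and

$$
f(x)=\frac\mu2\Big(\|x\|^2+(\gamma x^{(1)}-x^{(2)})_+^2+(-\gamma x^{(1)}-x^{(2)})_+^2\Big).
$$

This function is $\mu$-strongly convex and $L$-smooth, since $L=\mu(1+2\gamma^2)$. It satisfies $\partial_2f(x)\le\mu(2x^{(2)}-\gamma|x^{(1)}|)$. By (4.1) and (4.2), $\liminf_N\mathbb E\bar x_N^{(2)}\ge c\gamma\eta\nu$. Jensen's inequality and strong convexity give both claims.

(b) Take $f'(x)=\mu(2x+\sqrt{1+x^2}-1)$. Then $\mu\le f''\le3\mu$, and Definition 2 holds with $H=2\mu$ and $M=(2\mu)^{-1/2}$. By (4.1), (4.2) and Jensen's inequality,

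$$
2\limsup_N\mathbb E\bar x_N\le1-\sqrt{1+(c_0\eta\nu/2)^2}\le-c\eta^2\nu^2 .
$$

The limiting error is thus at least $c\mu\eta^4\nu^4$, and $M^2\phi^2=\frac92\mu\eta^4\nu^4$. ∎

# Conclusion

Mem-SGD has the same leading error as uncompressed SGD on every smooth, strongly convex problem in our setting, and its last iterate attains the optimal rate. When the Hessian is Lipschitz near the optimum, averaging reaches the Cramér–Rao value with explicit finite-time bounds. The memory term then loses the condition number, and idle rounds at the two ends of the averaging window suppress it further.

Two questions remain open. One is the exact second-order risk of Mem-SGD. The other is whether the extra factor $1/\delta$ in the transient phase of Corollary 10 can be removed without changing the update rule.

# Appendix A. Useful facts

**Fact 1** (Nesterov, 2004, Theorem 2.1.5). If $h$ is convex and $L$-smooth, then $\|\nabla h(x)-\nabla h(y)\|^2\le2LD_h(x,y)$ for all $x,y$.

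**Fact 2.** Let $p\in\{2,4\}$. If $\mathbb E(\xi\mid X)=0$, then $\|X+\xi\|_p^2\le\|X\|_p^2+4\|\xi\|_p^2$.

*Proof.* This is a weak form of the 2-smoothness of $L^p$ (see Pinelis, 1994). For $p=2$ it follows from orthogonality. For $p=4$, expand the fourth power. The term linear in $\xi$ has mean zero, and $4\|X\|\|\xi\|^3\le2\|X\|^2\|\xi\|^2+2\|\xi\|^4$. With Cauchy–Schwarz,

$$
\mathbb E\|X+\xi\|^4\le\mathbb E\big(\|X\|^4+8\|X\|^2\|\xi\|^2+3\|\xi\|^4\big)\le\big(\|X\|_4^2+4\|\xi\|_4^2\big)^2 .\qquad∎
$$

**Fact 3.** For random points $X$ and $Y$,

$$
\Big|\sqrt{\mathbb Ef(X)-f^\star}-\sqrt{\mathbb Ef(Y)-f^\star}\Big|\le\sqrt{L/2}\;\|X-Y\|_2 .
$$

*Proof.* Smoothness and Fact 1 give $f(x)-f^\star\le\big(\sqrt{f(y)-f^\star}+\sqrt{L/2}\,\|x-y\|\big)^2$. Apply Minkowski's inequality, then exchange $X$ and $Y$. ∎
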